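# ON BRØNDSTED'S FORMULA: SHARP BOUNDS AT A FIXED TOLERANCE, AND AN EXTENSION TO NON-LINEAR COUPLINGS

Claude

*Autonomous unpublished manuscript*

### 1. Introduction.

Consider two real vector spaces $X$ and $Y$ in separating duality, each with its weak topology. Let $(f_t)_{t\in T}$ be a non-empty family of lower semi-continuous convex functions from $X$ to $]-\infty,+\infty]$, let $f$ be its supremum, and fix $x_0$ in $\operatorname{dom}f=\{f<+\infty\}$. Put $\Delta(x,y)=\langle x,y\rangle-\langle x_0,y\rangle$. For $\varepsilon\ge0$ and a function $g$ finite at $x_0$, write

$$\partial_\varepsilon g(x_0)=\{y\in Y\mid \forall x\in X:\ g(x)\ge g(x_0)-\varepsilon+\Delta(x,y)\},\tag{1}$$

and $\partial g(x_0)=\partial_0g(x_0)$. We put $a_t=f(x_0)-f_t(x_0)$ and call $f_t$ *active* if $a_t=0$.

For a family of two active functions, A. Brøndsted [2] proved that

$$\partial f(x_0)=\bigcap_{\varepsilon>0}\operatorname{clconv}\bigcup_{t\in T}\partial_\varepsilon f_t(x_0).\tag{2}$$

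A. Hantoute, M. A. López and C. Zălinescu [5] treated arbitrary families, by keeping the indices with $a_t\le\varepsilon$ and adding normal cones to finite-dimensional sections of $\operatorname{dom}f$. R. Correa, A. Hantoute and M. A. López [4] removed the normal cones when $T$ is compact and $f_t(x)$ is upper semi-continuous in $t$. A version for arbitrary $T$ is stated in [3]; we comment on it in section 3.

These results describe a limit as $\varepsilon\to0$. They do not say how well a single term of the intersection controls the approximate subdifferentials of $f$. Exact formulas for $\partial_\delta f(x_0)$ are known, see [6] and [11], but they use approximate subdifferentials of each $f_t$ with arbitrarily large tolerances, a drawback pointed out in [4].

We shall show that one tolerance for each function is enough to determine $\partial_\delta f(x_0)$ up to a universal factor. For $\varepsilon>0$, call a finite system $(\lambda_i,t_i,y_i)$ *$\varepsilon$-admissible* if

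$$\lambda_i\ge0,\qquad \sum\lambda_i=1,\qquad \sum\lambda_ia_{t_i}\le\varepsilon,\qquad y_i\in\partial_{\varepsilon+a_{t_i}}f_{t_i}(x_0).$$

The indices $t_i$ may be repeated. (The idea of giving an inactive function a smaller weight and a larger tolerance comes from [4].) Let $C_\varepsilon$ be the closure of the non-empty convex set of all points $\sum\lambda_iy_i$ so obtained. If all the functions are active, $C_\varepsilon$ is the set occurring in (2). For every family and all $\varepsilon,\delta>0$ we shall prove

$$C_\varepsilon\subseteq\partial_{3\varepsilon}f(x_0),\qquad \partial_\delta f(x_0)\subseteq\operatorname{cl}\Big(C_\varepsilon+\frac\delta\varepsilon\,(C_\varepsilon-C_\varepsilon)\Big).\tag{3}$$

The second inclusion can be an equality with any prescribed non-empty closed convex set as $C_\varepsilon$. For finitely many active functions it has a refinement whose case $\delta=0$ is Brøndsted's theorem.

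The underlying argument does not require vector spaces. Following J. J. Moreau [10], let $X$ and $Y$ be non-empty sets and let $b:X\times Y\to\mathbb R$ be any function, called a *coupling*. The functions $b(\cdot,y)+r$, with $y\in Y$ and $r\in\mathbb R$, are called *elementary*, and suprema of non-empty families of them are called *$b$-convex*. For a dual pair, these are the lower semi-continuous convex functions with values in $]-\infty,+\infty]$.

With $\Delta(x,y)=b(x,y)-b(x_0,y)$, definition (1) and the notion of an admissible system make sense for $b$-convex functions. The set (1) is non-empty when $g$ is $b$-convex and $\varepsilon>0$. Put

$$h_\varepsilon(x)=\sup\sum\lambda_i\Delta(x,y_i),\qquad k_\varepsilon(x)=\inf\sum\lambda_i\Delta(x,y_i),$$

both taken over the $\varepsilon$-admissible systems, and put

$$C_\varepsilon=\{y\in Y\mid \forall x\in X:\ \Delta(x,y)\le h_\varepsilon(x)\}.$$

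For a dual pair this agrees with the earlier definition, by separation. In an admissible system we have $\Delta(x,y_i)\le f(x)-f(x_0)+\varepsilon+2a_{t_i}$. Averaging gives, for any coupling,

$$\forall x\in X:\quad h_\varepsilon(x)\le f(x)-f(x_0)+3\varepsilon,\tag{4}$$

with $\varepsilon$ in place of $3\varepsilon$ if all the functions are active. This proves the first inclusion in (3).

For estimates in the other direction we use the following conditions on $b$.

**(P)** For any $x\in X$ and $y',y''\in Y$ there is a map $\tau\mapsto y(\tau)$ from $[0,1]$ to $Y$, with $y(0)=y'$ and $y(1)=y''$, such that for each $x'\in X$ the function $\tau\mapsto b(x',y(\tau))-b(x,y(\tau))$ is continuous and attains its maximum at an endpoint.

**(S)** For any $x',x''\in X$ and $y\in Y$ there is a map $s\mapsto x(s)$ from $[0,1]$ to $X$, with $x(0)=x'$ and $x(1)=x''$, such that for each $z\in Y$ the function $u(s)=b(x(s),z)-b(x(s),y)$ satisfies $u(s)\le(1-s)u(0)+su(1)$.

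**(S′)** The map in (S) can be chosen so that all the functions $u$ are convex and continuous.

These conditions come from optimal transport. Condition (P) is a form of the maximum principle of G. Loeper [9]. Condition (S) says that the cost $-b$ has non-negative cross-curvature in the sense of F. Léger, G. Todeschi and F.-X. Vialard [8], whose definition builds on work of Y.-H. Kim and R. J. McCann [7]. All three hold for a dual pair, with line segments as paths. They also hold for the quadratic Wasserstein space; see section 3.

Under (P) and (S′) we shall prove that $\partial f(x_0)=\bigcap_{\varepsilon>0}C_\varepsilon$ for finite families, and for compact upper semi-continuous ones. Under (S) alone we obtain a counterpart of the formula of [5] for arbitrary families, and Theorem 3 gives a converse for compact $X$. Earlier results on exact subgradients for non-linear couplings rest on local-to-global principles, see [9] and [12]. Here, as in [2], the functions may take the value $+\infty$ and need not have any exact subgradient at $x_0$.

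### 2. Main results.

The following lemma takes the place of the separation argument in [2].

**LEMMA.** *Let $b$ satisfy (P), and let $g$ be $b$-convex and finite at $x_0$. Let $0\le\eta<\varepsilon$, $y_0\in\partial_\eta g(x_0)$ and $x\in X$, and put*

$$\sigma=\sup\{\Delta(x,y)\mid y\in\partial_\varepsilon g(x_0)\}.$$

*If $\sigma<\Delta(x,y_0)+\varepsilon-\eta$, then $g(x)\le g(x_0)+\sigma$.*

**PROOF.** We may assume $g(x_0)=0$. The function $m_0=\Delta(\cdot,y_0)-\eta$ is a minorant of $g$, and

$$\sigma-\varepsilon<m_0(x)\le\sigma.$$

Suppose that $g(x)>\sigma$. Then $g$ has a minorant $m=\Delta(\cdot,y_1)+r$ with $m(x)>\sigma$, and $r=m(x_0)\le0$. If $r\ge-\varepsilon$, we would have $y_1\in\partial_\varepsilon g(x_0)$ and hence $m(x)\le\sigma$. Therefore $r<-\varepsilon$.

Take the path given by (P) for $x,y_0,y_1$, and define elementary functions

$$m_\tau=m_0(x)+b(\cdot,y(\tau))-b(x,y(\tau)),\qquad 0\le\tau\le1.$$

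For $\tau=0$ this is the function $m_0$ above, while $m_1=m-(m(x)-m_0(x))\le m$. By (P),

$$m_\tau\le\sup(m_0,m_1)\le g.$$

The number $m_\tau(x_0)$ varies continuously from $-\eta$ to a value below $-\varepsilon$, so it equals $-\varepsilon$ for some $\tau$. For this $\tau$ we have $m_\tau=\Delta(\cdot,y(\tau))-\varepsilon$, whence $y(\tau)\in\partial_\varepsilon g(x_0)$. But then $m_0(x)=m_\tau(x)\le\sigma-\varepsilon$, a contradiction. ∎

**THEOREM 1.** *Let $(f_t)_{t\in T}$ be a non-empty family of $b$-convex functions whose supremum $f$ is finite at $x_0$.*

(i) *Assume (P). For every $\varepsilon>0$ and every $x$ with $h_\varepsilon(x)-k_\varepsilon(x)<\varepsilon$,*

$$h_\varepsilon(x)-3\varepsilon\le f(x)-f(x_0)\le h_\varepsilon(x).$$

(ii) *Assume (S). Then $y\in\partial f(x_0)$ if and only if $\Delta(x,y)\le h_\varepsilon(x)$ for all $\varepsilon>0$ and all $x\in\operatorname{dom}f$. The same holds with $h_\varepsilon$ replaced by the smaller function*

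$$p_\varepsilon(x)=\sup\{\Delta(x,z)\mid z\in\partial_\varepsilon f_t(x_0),\ a_t\le\varepsilon\}.$$

(iii) *Assume (P) and (S′). Let $T$ be finite or, more generally, a compact space on which $t\mapsto f_t(x)$ is upper semi-continuous for each $x\in X$. Then*

$$\partial f(x_0)=\bigcap_{\varepsilon>0}C_\varepsilon.$$

**PROOF.** We may assume $f(x_0)=0$. We begin with an observation used in (i) and (iii). Fix $\varepsilon>0$ and $t\in T$, and put

$$A_t=\partial_{\varepsilon+a_t}f_t(x_0),\qquad \sigma_t(x)=\sup_{z\in A_t}\Delta(x,z),\qquad \rho=\frac{\varepsilon}{\varepsilon+a_t}.$$

Choose $t'$ with $a_{t'}\le\rho\varepsilon$, and choose $y'\in A_{t'}$. Then $a_{t'}\le\varepsilon$ and $\rho a_t+(1-\rho)a_{t'}\le\varepsilon$. Consequently, for all $z\in A_t$,

$$k_\varepsilon\le\Delta(\cdot,y')\le h_\varepsilon,\qquad k_\varepsilon\le\rho\,\Delta(\cdot,z)+(1-\rho)\,\Delta(\cdot,y')\le h_\varepsilon.\tag{5}$$

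(i) The first inequality is (4). For the second, let $w=h_\varepsilon(x)-k_\varepsilon(x)<\varepsilon$ and fix $t$. By (5), the numbers $\Delta(x,z)$, $z\in A_t$, lie in an interval of length $w/\rho<\varepsilon+a_t$, and

$$\sigma_t(x)\le\frac{h_\varepsilon(x)-(1-\rho)k_\varepsilon(x)}{\rho}=h_\varepsilon(x)+\frac{a_tw}{\varepsilon}\le h_\varepsilon(x)+a_t.$$

Choose $\eta$ with $0<\eta<\varepsilon+a_t-w/\rho$, and choose $y_0\in\partial_\eta f_t(x_0)\subseteq A_t$. Then

$$\sigma_t(x)<\Delta(x,y_0)+\varepsilon+a_t-\eta.$$

The lemma, applied to $f_t$ with the tolerance $\varepsilon+a_t$, gives $f_t(x)\le-a_t+\sigma_t(x)\le h_\varepsilon(x)$. Now take the supremum over $t$.

(ii) Since $p_\varepsilon\le h_\varepsilon$, both "if" assertions follow from (4). It remains to show that $\Delta(x_1,y)\le p_\varepsilon(x_1)$ whenever $y\in\partial f(x_0)$, $x_1\in\operatorname{dom}f$ and $\varepsilon>0$.

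Put $M=f(x_1)-\Delta(x_1,y)$, and take the path given by (S) for $x_0,x_1,y$. Let $0<s<1$. As $f(x(s))\ge\Delta(x(s),y)$, some $f_t$ has a minorant $\Delta(\cdot,z)+r$ with

$$\Delta(x(s),z)+r>\Delta(x(s),y)-s^2.$$

Put $d=\Delta(x_1,z)-\Delta(x_1,y)$. By (S) we get $r+sd>-s^2$. Evaluating the minorant at $x_0$ and at $x_1$ gives $r\le-a_t\le0$ and $r+d\le M$. It follows that

$$d>-s,\qquad r>-\frac{s^2+sM}{1-s}.$$

For all sufficiently small $s$ the last inequality gives $r\ge-\varepsilon$, so that $a_t\le\varepsilon$ and $z\in\partial_\varepsilon f_t(x_0)$. Hence $p_\varepsilon(x_1)>\Delta(x_1,y)-s$. Let $s\to0$.

(iii) The inclusion $\supseteq$ follows from (4). Let $y\in\partial f(x_0)$, and suppose that

$$\kappa=\Delta(x_1,y)-h_\varepsilon(x_1)>0$$

for some $\varepsilon>0$ and $x_1\in X$. Take the path given by (S′) for $x_0,x_1,y$. For each $\varepsilon$-admissible system, the function

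$$s\mapsto\sum\lambda_i\Delta(x(s),y_i)-\Delta(x(s),y)$$

is convex, vanishes at $0$, and is at most $-\kappa$ at $1$. Hence $h_\varepsilon(x(s))\le\Delta(x(s),y)-s\kappa$, and (ii) shows that

$$\forall s\in\,]0,1]:\quad f(x(s))=+\infty.\tag{6}$$

Fix $t$. Since $h_\varepsilon(x_1)$ is finite, (5) shows that $M_t=\sigma_t(x_1)-\Delta(x_1,y)$ is finite. By convexity,

$$\sigma_t(x(s))\le\Delta(x(s),y)+sM_t.$$

Choose $y_0\in\partial_{\varepsilon/2}f_t(x_0)$. By the continuity in (S′), $\Delta(x(s),y_0)-\Delta(x(s),y)$ tends to $0$ with $s$. So $\sigma_t(x(s))<\Delta(x(s),y_0)+\varepsilon/2$ for small $s$. For such $s$ the lemma, with the tolerance $\varepsilon+a_t$ and $\eta=\varepsilon/2$, gives $f_t(x(s))<+\infty$.

The sets

$$U_n=\{t\in T\mid f_t(x(1/n))<+\infty\},\qquad n=1,2,\dots,$$

therefore cover $T$. They are open by upper semi-continuity. They increase with $n$, because $s\mapsto f_t(x(s))-\Delta(x(s),y)$ is a supremum of convex functions and is finite at $0$. By compactness, $U_n=T$ for some $n$. A finite upper semi-continuous function on a compact space is bounded above, so $f(x(1/n))<+\infty$. This contradicts (6). ∎

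For a dual pair, (ii) and (iii) are variants of the results of [5] and [4], and (iii) for two active functions is the theorem of [2]. Part (i) and the lemma give the following quantitative strengthening.

**THEOREM 2.** *Let $(X,Y)$ be a dual pair. Let $(f_t)_{t\in T}$ be any non-empty family of lower semi-continuous convex functions with values in $]-\infty,+\infty]$ whose supremum $f$ is finite at $x_0$, and let $\varepsilon>0$.*

(i) *The inclusions (3) hold for every $\delta>0$.*

(ii) *Suppose that all the functions are active. Let $0\le\eta<\varepsilon$, and let $y_t\in\partial_\eta f_t(x_0)$, $t\in T$, be points whose convex hull $P$ is weakly bounded, as it always is when $T$ is finite. Then for every $\delta\ge0$,*

$$\partial_\delta f(x_0)\subseteq\operatorname{cl}\Big(C_\varepsilon+\frac{\delta}{\varepsilon-\eta}\,(C_\varepsilon-P)\Big).$$

(iii) *For every non-empty closed convex set $C\subseteq Y$ there is a family of active functions with $C_\varepsilon=C$ for which the second inclusion in (3) is an equality for all $\delta>0$. If $C$ is a bounded segment, two functions suffice.*

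**PROOF.** We may assume $x_0=0$ and $f(0)=0$. Then $h=h_\varepsilon$ is the support function of $C_\varepsilon$, and $k_\varepsilon(v)=-h(-v)$.

(i) Only the second inclusion remains to be proved. Its right-hand side is closed and convex, with support function $h+(\delta/\varepsilon)w$, where $w(v)=h(v)+h(-v)$. Let $y\in\partial_\delta f(0)$, and let $v$ be such that $w(v)<+\infty$. If $s>0$ and $sw(v)<\varepsilon$, Theorem 1(i) gives

$$s\langle v,y\rangle-\delta\le f(sv)\le sh(v).\tag{7}$$

Divide by $s$, and let $s$ increase to $\varepsilon/w(v)$, or to $+\infty$ if $w(v)=0$. We obtain $\langle v,y\rangle\le h(v)+(\delta/\varepsilon)w(v)$. This is trivially true when $w(v)=+\infty$, and the inclusion follows.

(ii) Let $y\in\partial_\delta f(0)$. The right-hand side contains $C_\varepsilon$, since $P\subseteq C_\varepsilon$. So we need only consider directions $v$ with $h(v)<+\infty$. For such $v$ the number

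$$w'=h(v)-\inf_t\langle v,y_t\rangle$$

is finite and non-negative, and the support function of the right-hand side at $v$ is $h(v)+\delta w'/(\varepsilon-\eta)$. If $s>0$ and $sw'<\varepsilon-\eta$, then for every $t$

$$\sup\{\langle sv,z\rangle\mid z\in\partial_\varepsilon f_t(0)\}\le sh(v)<\langle sv,y_t\rangle+\varepsilon-\eta.$$

By the lemma, $f_t(sv)\le sh(v)$. Thus (7) holds for these $s$, and we conclude as in (i).

(iii) Let $\sigma$ be the support function of $C$, and let $T$ be any subset of $C$ with $\operatorname{clconv}T=C$. For a bounded segment we may take its endpoints. For $z\in T$, define

$$f_z(x)=\begin{cases}\langle x,z\rangle&\text{if }\sigma(x)-\langle x,z\rangle\le\varepsilon,\\+\infty&\text{otherwise.}\end{cases}$$

These functions are lower semi-continuous and convex, and they vanish at $0$. The domain of $f_z$ is $\varepsilon(C-z)^\circ$, where $^\circ$ denotes the one-sided polar. By the bipolar theorem,

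$$\partial_\varepsilon f_z(0)=z+(C-z)^{\circ\circ}=C,$$

so $C_\varepsilon=C$. The supremum $f$ equals $\sigma$ on the set where $\sigma(x)+\sigma(-x)\le\varepsilon$, and equals $+\infty$ elsewhere. For $x$ in this set and $c,c',c''\in C$,

$$\Big\langle x,\ c+\frac\delta\varepsilon(c'-c'')\Big\rangle\le\sigma(x)+\delta=f(x)+\delta.$$

Hence the closed set $\partial_\delta f(0)$ contains $C+(\delta/\varepsilon)(C-C)$. Together with (i), this gives equality. ∎

Our last result shows that (S) is the exact hypothesis for Theorem 1(ii) on a compact space, provided that one extra real variable is allowed. The use of a product to detect cross-curvature is suggested by [7].

**THEOREM 3.** *Let $X$ be a compact space, and let $b(\cdot,y)$ be continuous for each $y\in Y$. Couple $X\times\mathbb R$ and $Y\times\mathbb R$ by*

$$\tilde b((x,r),(y,\alpha))=b(x,y)+r\alpha.$$

*Then $b$ satisfies (S) if and only if the first equivalence in Theorem 1(ii) holds for every non-empty family of $\tilde b$-convex functions, at every point where the supremum is finite.*

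**PROOF.** If $b$ satisfies (S), then so does $\tilde b$, the second coordinate being moved affinely. Theorem 1(ii) then applies.

For the converse, fix $x_0,x_1\in X$, $y\in Y$, $\gamma>0$ and $0<\theta<1$. Write $D(x,z)=\Delta(x,z)-\Delta(x,y)$. We first find $x\in X$ and $r\in\,]0,\theta[$ such that

$$\forall z\in Y:\quad D(x,z)\le r\,(D(x_1,z)+\gamma).\tag{8}$$

Consider the family of $\tilde b$-elementary functions

$$F_z(x,r)=\Delta(x,z)-r\,(D(x_1,z)+\gamma)\quad(z\in Y),\qquad G(x,r)=\Delta(x,y)-1+r/\theta,$$

with base point $(x_0,0)$. At this point all the $F_z$ vanish and $G=-1$. Thus $G$ has total weight at most $\varepsilon$ in an $\varepsilon$-admissible system. At $(x_1,1)$ every $F_z$ equals $\Delta(x_1,y)-\gamma$, so the supremum of the family is finite there. Applying (1) to each function at $(x_1,1)$, we obtain

$$h_\varepsilon(x_1,1)\le\Delta(x_1,y)-\gamma+\varepsilon+\varepsilon(\gamma+1+1/\theta).$$

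This is less than $\Delta(x_1,y)$ for small $\varepsilon$. By hypothesis, $(y,0)$ is therefore not a subgradient of the supremum at $(x_0,0)$. So there is a point $(x,r)$ at which all the functions are less than $\Delta(x,y)$. The inequalities for $F_y$ and $G$ give $0<r<\theta$, and those for the $F_z$ give (8).

Now fix $0<s<1$. The set $E$ of pairs $(x,r)\in X\times[0,s]$ satisfying (8) is compact and contains $(x_0,0)$. Choose $(x^*,r^*)\in E$ with $r^*$ maximal, and suppose that $r^*<s$. Apply the first part of the proof with $x^*$ in place of $x_0$ and with $\theta=s-r^*$. It gives $x\in X$ and $0<r<s-r^*$ such that, for all $z$,

$$\begin{aligned}D(x,z)&\le(1-r)D(x^*,z)+r\,(D(x_1,z)+\gamma)\\&\le\big(r^*+r(1-r^*)\big)(D(x_1,z)+\gamma).\end{aligned}$$

This contradicts the maximality of $r^*$. Hence $r^*=s$, and the closed set

$$\{x\in X\mid\forall z\in Y:\ D(x,z)\le s\,(D(x_1,z)+\gamma)\}$$

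is non-empty for each $\gamma>0$. These sets are nested, so they have a common point $x(s)$. It satisfies $D(x(s),z)\le sD(x_1,z)$ for all $z$, which is the inequality in (S). ∎

### 3. Remarks.

For any family of active functions on a dual pair, (4) and Theorem 2(i) give

$$C_\varepsilon\subseteq\partial_\varepsilon f(x_0)\subseteq\operatorname{cl}(2C_\varepsilon-C_\varepsilon).$$

In every direction, the width of $\partial_\varepsilon f(x_0)$ is therefore between one and three times that of $C_\varepsilon$. By Theorem 2(iii), the factor three is attained by two functions on $\mathbb R$. For families with inactive functions, we do not claim that the tolerance $3\varepsilon$ in (3) is the best possible.

The paper [2] ends with a discussion of infinite families. Theorem 2(ii), with $\delta=0$, shows that (2) holds for any family of active functions such that, for each $\eta>0$, some weakly bounded set meets all the sets $\partial_\eta f_t(x_0)$. No topology on $T$ is needed.

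Some restriction is needed, both here and in Theorem 1(iii). In the construction for Theorem 2(iii), take $X=Y=\mathbb R$ and $T=C=[0,+\infty[$. Then $\operatorname{dom}f=\{0\}$ and $\partial f(0)=\mathbb R$, whereas the right-hand side of (2) is contained in $C$. The formula of [3, Theorem 12] reduces to (2) for such a family, so it also requires an additional hypothesis.

Theorem 1(ii) gives the non-trivial inclusion in the formula of [5] for proper lower semi-continuous convex functions, as follows. Let $x_0=0$, let $L$ be a finite-dimensional subspace, and let $K$ be the cone generated by $L\cap\operatorname{dom}f$. If $y\in\partial f(0)$, then $\langle\cdot,y\rangle\le p_\varepsilon<+\infty$ on $K$. The first inequality extends to $\operatorname{cl}K$ by sublinearity, on adding a small multiple of a relative interior point of $K$. This says that $y$ lies in the closed convex hull of $\bigcup_{a_t\le\varepsilon}\partial_\varepsilon f_t(0)+K^\circ$.

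We finally verify the hypotheses in a non-linear example. Let $X=Y$ be the set of probability measures on $\mathbb R^n$ with finite second moment, and let

$$b(\mu,\nu)=\max\mathbb E\langle\xi,\zeta\rangle,$$

the maximum being taken over pairs of random vectors with laws $\mu$ and $\nu$. This differs from $-\frac12W_2^2(\mu,\nu)$ by a function of $\mu$ plus a function of $\nu$, which does not affect our conditions.

The paths are the generalized geodesics of [1]; compare [8]. Given $\mu_0,\mu_1,\nu$, the gluing lemma provides a triple $(\xi_0,\xi_1,\zeta)$ with these laws such that both pairs $(\xi_i,\zeta)$ are optimal. For real $s$, let $\mu_s$ be the law of $\xi_s=(1-s)\xi_0+s\xi_1$. For any $\nu'$, the gluing lemma also shows that

$$b(\mu_s,\nu')=\sup\mathbb E\langle(1-s)\xi_0'+s\xi_1',\zeta'\rangle,$$

where $(\xi_0',\xi_1')$ has the law of $(\xi_0,\xi_1)$ and $\zeta'$ has the law $\nu'$. This is a finite convex function of $s\in\mathbb R$, and hence it is continuous. For $\nu'=\nu$ it majorizes the affine function $\mathbb E\langle\xi_s,\zeta\rangle$ and agrees with it at $0$ and $1$, so it is affine on $[0,1]$. This proves (S′), and (P) follows because $b$ is symmetric. Thus all of Theorem 1 holds on the Wasserstein space.

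Condition (S) is established in [8] for $b=-d^2$ with several other distances $d$, including the spherical, Hellinger, Bures–Wasserstein and Gromov–Wasserstein distances. Theorem 1(ii) applies to each of them.
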